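\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CP}{\mathcal{C}_{1-\alpha}}

\title{A Short Proof of Conformal Validity\\ for Continuous Bounded Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rates, proportions and other bounded responses call for prediction intervals that respect their support. Wu, Leisen and Rubio build such intervals by conformal prediction with a quantile-residual score. Their main theorem is that the intervals are asymptotically conditionally valid, for independent observations and a possibly misspecified model. We give a short proof of this theorem at its full strength. It bounds the rank of the test score directly by two counts of oracle scores, so the empirical distribution and the quantile of the fitted scores never have to be analyzed. The proof uses no auxiliary lemma and no tool beyond Chebyshev's inequality, and it treats split and full conformal prediction at once.
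\end{abstract}

\noindent\textbf{Keywords:} Bounded outcomes, Conditional validity, Conformal prediction, Quantile residuals, Ranks

\section{Introduction}\label{sec:intro}

Responses confined to an interval, such as rates and proportions, are usually modelled either directly, as in beta regression \citep{ferrari2004}, or after a transformation to the real line. Conformal prediction \citep{vovk2022} turns either kind of model into prediction sets with finite-sample marginal coverage. Coverage at a given covariate value is harder to obtain, and non-trivial guarantees of this kind need assumptions on the distribution \citep{lei2014}. For bounded outcomes, \citet{wu2026} use the absolute quantile residual \citep{dunn1996} as the non-conformity score. Their Proposition~1 gives marginal validity. Their main result, Proposition~2, gives asymptotic conditional validity of split and full conformal prediction.

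The usual route to such a result is to show that the fitted conformal threshold converges to an oracle threshold, and then to convert this into a statement about coverage. For independent and identically distributed (i.i.d.) data, see \citet{lei2018}, \citet{sesia2020}, \citet{izbicki2020} and \citet[Chapter~5]{angelopoulos2024}; \citet{min2026} give finite-sample bounds under stability and density conditions. \citet{wu2026} also take this route. The closest precursor of their result is Theorem~3 of \citet{chernozhukov2021}, which assumes correct specification. Its proof compares the fitted and oracle empirical distribution functions uniformly, using a Lipschitz condition on their limit. More recently, \citet{laplante2026} gave a short argument for split conformal prediction with i.i.d.\ data, which bounds the coverage gap by the Kolmogorov distance between the conditional and marginal laws of the score.

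These last two arguments do not yield the theorem of \citet{wu2026} as they stand. That theorem includes full conformal prediction and observations with different distributions. It also asks the score laws to agree only near one quantile, so their Kolmogorov distance need not vanish.

In this note, we prove the theorem by one comparison of ranks. Coverage means that fewer than $k$ calibration scores lie below the test score, where $k$ is the conformal rank. We count the \emph{oracle} scores below two fixed levels, one on each side of the oracle quantile. With high probability $k$ lies between the two counts, and then they decide coverage unless the oracle test score is close to that quantile. The ingredients are not new. The bounded scale on which we compare scores is that of \citet{chernozhukov2021}. The two counts are the classical device for sample quantiles \citep[Section~2.3]{serfling1980}, and \citet{wu2026} also start from Chebyshev's inequality for oracle scores. That a small uniform error in the scores has little effect on their order statistics is used by \citet{sesia2020} and \citet{izbicki2020}. Comparison with an oracle through a symmetric difference appears in \citet{lei2018} and \citet{angelopoulos2024}. Our contribution is an arrangement of these ideas that needs no intermediate limit theorem for the fitted scores.

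Sections~\ref{sec:models} and~\ref{sec:cp} fix the models and the prediction sets. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:discussion} compares the proofs and records two by-products. The complete proofs are in Appendix~\ref{app:proofs}.

\section{Regression Models for Bounded Outcomes}\label{sec:models}

We observe responses $W_i\in(0,1)$ and covariates $\bX_i\in\mathbb R^p$ for $i=1,\dots,n$, and wish to predict $W_\new$ from $\bX_\new$. The law of the test pair does not depend on $n$. A map $T:(0,1)\to\mathcal Y\subseteq\mathbb R$ gives the working responses $Y_i=T(W_i)$, and we write $\bZ_i=(Y_i,\bX_i)$. The working model for $Y_i$ given $\bX_i=\bx$ is a cumulative distribution function $F(\cdot;\bzeta,\bx)$ with parameter $\bzeta$. In beta regression, $T$ is the identity and $F$ is a beta distribution function. In logit-normal regression, $T$ is the logit and $F$ is Gaussian. Nothing below depends on these choices.

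\section{Conformal Prediction for Bounded Outcomes}\label{sec:cp}

\subsection{Non-Conformity Measure}

A non-conformity score is a measurable function $S(y,\bx;\bzeta)$. The quantile-residual score is
\begin{equation}\label{eq:score}
S(y,\bx;\bzeta)=\bigl|\Phi^{-1}\{F(y;\bzeta,\bx)\}\bigr|\in[0,\infty],
\end{equation}
where $\Phi$ is the standard normal distribution function and $\Phi(\infty)=1$.

\subsection{Split and Full Conformal Prediction}

Each method is specified by a calibration set $\I\subseteq\{1,\dots,n\}$ of size $\ell$, and by a fit $\widehat\bzeta^{(y)}$ for every candidate $y\in\mathcal Y$.
\begin{itemize}
\item \textbf{Split:} $\I$ is drawn uniformly among the subsets of a prescribed size $\ell<n$, independently of the data. The model is fitted to the other $n-\ell$ observations, so the fit does not depend on $y$.
\item \textbf{Full:} $\I=\{1,\dots,n\}$ and $\ell=n$. The model is fitted to $\bZ_1,\dots,\bZ_n,(y,\bX_\new)$.
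\end{itemize}
Fix $\alpha\in(0,1)$ and put $k=\lceil(1-\alpha)(\ell+1)\rceil$. A candidate $y$ is accepted if $S(y,\bX_\new;\widehat\bzeta^{(y)})$ is at most the $k$-th smallest of the scores $S(Y_i,\bX_i;\widehat\bzeta^{(y)})$, $i\in\I$. This threshold is $+\infty$ if $k=\ell+1$. The prediction set $\CP(\bX_\new)$ consists of those $w\in(0,1)$ for which $T(w)$ is accepted. The full conformal set may be disconnected, and its convex hull is then reported. As in \citet{wu2026}, the theory concerns these exact sets and not their numerical approximations.

Only the candidate $y=Y_\new$ matters for coverage. We therefore write
\[
\widehat\bzeta=\widehat\bzeta^{(Y_\new)},\qquad
s_i=S(Y_i,\bX_i;\widehat\bzeta),\qquad
R=\#\{i\in\I:s_i<s_\new\}.
\]
The $k$-th smallest calibration score is below $s_\new$ exactly when at least $k$ calibration scores are. Hence, for both methods and regardless of ties, the coverage event is
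\begin{equation}\label{eq:rank}
A_n:=\{W_\new\in\CP(\bX_\new)\}=\{R<k\}.
\end{equation}

\section{Theoretical Guarantees}\label{sec:theory}

We keep the labels that \citet{wu2026} give to their assumptions and results.
\begin{itemize}
\item[A1.] The map $T$ is continuous and strictly increasing.
\item[A2.] Each $F(\cdot;\bzeta,\bx)$ is continuous. The fitting rule is a symmetric function of the observations it receives, and the fitted parameter has a non-random probability limit $\bzeta^*$.
\item[A3.] The true conditional distribution of the response may differ from $F(\cdot;\bzeta^*,\bx)$.
\end{itemize}

\begin{proposition}[Marginal validity]\label{prop:marginal}
Assume A1--A3, and let $\bZ_1,\dots,\bZ_n,\bZ_\new$ be exchangeable. For any score $S$, the split and full conformal sets satisfy
\[
\Pr\bigl(W_\new\in\CP(\bX_\new)\bigr)\ge1-\alpha,
\]
and so do their convex hulls.
\end{proposition}

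For conditional validity, let $S$ be the score~\eqref{eq:score}. Define the oracle scores $V_i=S(Y_i,\bX_i;\bzeta^*)$ and the distribution functions
\[
G_\star(v)=\Pr(V_\new\le v\mid\bX_\new=\bx_\new),\qquad
G_i(v)=\Pr(V_i\le v),\qquad
m_n(v)=\frac1n\sum_{i=1}^nG_i(v).
\]
The conditions are the following.
\begin{itemize}
\item[C1.] $\delta_n:=\sup_{y,\bx}\bigl|F(y;\widehat\bzeta,\bx)-F(y;\bzeta^*,\bx)\bigr|=o_p(1)$.
\item[C2.] $G_\star$ has a density, which is positive on a neighbourhood of $q:=G_\star^{-1}(1-\alpha)$.
\item[C3.] $m_n(v)\to G_\star(v)$ for every $v$ in a neighbourhood of $q$.
\end{itemize}
Conditional validity can be understood at a fixed test covariate or in probability over a random one. We state both forms.

\begin{proposition}[Asymptotic conditional validity]\label{prop:conditional}
Assume A1--A3, and let $\bZ_1,\dots,\bZ_n,\bZ_\new$ be independent. Let $\CP$ be the split or the full conformal set for the score~\eqref{eq:score}, with $\ell\to\infty$ as $n\to\infty$.
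\begin{itemize}
\item[(i)] If C2--C3 hold at $\bx_\new$, and C1 holds given $\bX_\new=\bx_\new$, then
\[
\Pr\bigl(W_\new\in\CP(\bX_\new)\mid\bX_\new=\bx_\new\bigr)=1-\alpha+o(1).
\]
\item[(ii)] If C2--C3 hold at almost every value of $\bX_\new$, and C1 holds unconditionally, then
\[
\Pr\bigl(W_\new\in\CP(\bX_\new)\mid\bX_\new\bigr)=1-\alpha+o_p(1).
\]
\end{itemize}
Both statements remain true, with error $o_p(1)$, if one also conditions on $\bZ_1,\dots,\bZ_n$ and $\I$. For the convex hull of $\CP(\bX_\new)$, they hold with ``$\ge$'' in place of ``$=$''.
\end{proposition}

By A1, both propositions hold equally on the working scale.

For split conformal prediction, the fit does not involve the test point, so the conditional and unconditional forms of C1 coincide. For full conformal prediction, C1 concerns the fit that includes the test point. This is how the proof in \citet{wu2026} uses it, and it is the explicit convention of \citet{chernozhukov2021}. With i.i.d.\ data, unconditional C1 is just C1 for the ordinary fit at sample size $n+1$.

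A condition on the fit to $\bZ_1,\dots,\bZ_n$ alone would not suffice in general. Take $F(y;\zeta,x)=\Phi(y-\zeta x)$, standard normal working responses, $X_1=\dots=X_n=0$ and $X_\new=1$. Let the fitting rule return the largest covariate it receives. Without the test point it returns the true value $0$, for which C2--C3 hold. With the test point it returns $1$, and full conformal coverage tends to $\Phi(1+q)-\Phi(1-q)<1-\alpha$.

\section{Discussion}\label{sec:discussion}

The proof in \citet{wu2026} has five stages. It proves convergence of the oracle empirical distribution function, transfers this to the fitted one, and inverts the latter to obtain convergence of the threshold. It then writes the coverage gap as a sum of two terms, and bounds each by a further perturbation argument. We keep the first stage, at two points, and replace the other four by the two implications in~\eqref{eq:compare}. These implications are deterministic. The dependence of the fit on the scored observations therefore plays no role, and the full method needs no more work than the split one. The same two implications give the following by-products, stated in the notation of Appendix~\ref{app:conditional}.

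First, the brevity does not come from the uniformity in C1. Let $b_n$ be the number of $i\in\I$ with $|\widehat u_i-u_i|>\epsilon$. It is enough that $\widehat u_\new-u_\new=o_p(1)$ and that $b_n=o_p(\ell)$ for each $\epsilon>0$, as follows from the average consistency assumed by \citet[Assumption~1]{chernozhukov2021}. Setting these indices aside, as they do, changes the bounds in~\eqref{eq:compare} to $R\le N_-+b_n$ and $R\ge N_+-b_n$. The proof then goes through with
\[
E_n=\{|\widehat u_\new-u_\new|\le\epsilon,\ N_-+b_n<k\le N_+-b_n\},
\]
whose probability still tends to one because the inequalities in~\eqref{eq:cross} are strict.

Second, suppose that C1 holds with the supremum taken also over the fits $\widehat\bzeta^{(y)}$, $y\in\mathcal Y$. The second implication in~\eqref{eq:compare} then applies to every candidate. On $E_n$, all accepted candidates lie in the interval $\{y:\Phi(S(y,\bX_\new;\bzeta^*))\le t+3\epsilon\}$, and hence so does their convex hull. Thus~\eqref{eq:bound} holds for the hull too, and its conditional coverage tends to exactly $1-\alpha$, even if the conformal set is disconnected.

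\appendix

\section{Proofs of the Results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:marginal}}

This is the standard argument \citep{vovk2022}, included for completeness. Condition on $\I$ and put $\mathcal J=\I\cup\{\new\}$. For either method, permuting the observations indexed by $\mathcal J$ leaves $\widehat\bzeta$ unchanged, so the scores $(s_j)_{j\in\mathcal J}$ are exchangeable. Each $R_j=\#\{i\in\mathcal J:s_i<s_j\}$ therefore has the law of $R$. If the scores are sorted increasingly, with ties broken arbitrarily, the first $k$ indices have $R_j<k$. Hence
\[
(\ell+1)\Pr(R<k)=\mathbb E\,\#\{j\in\mathcal J:R_j<k\}\ge k\ge(1-\alpha)(\ell+1).
\]
Now use~\eqref{eq:rank}. Passing to the convex hull can only increase coverage. \qed

\subsection{Proof of Proposition~\ref{prop:conditional}}\label{app:conditional}

By independence, conditioning on $\bX_\new=\bx_\new$ changes only the law of the test point. So (i) is the case of (ii) in which $\bX_\new$ is constant, and we prove (ii).

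By C2, $G_\star$ is continuous, equals $1-\alpha$ at $q$, and is strictly increasing near $q$. Since each $m_n$ is non-decreasing, C3 gives
\begin{equation}\label{eq:cross}
\limsup_n m_n(v)<1-\alpha<\liminf_n m_n(v')\qquad\text{whenever }v<q<v'.
\end{equation}
At most one number $q$ has this property, so $q$ is the same for almost every test covariate. Thus $\Pr(V_\new=q)=0$, and the oracle event $B=\{V_\new\le q\}$ has $\Pr(B\mid\bX_\new)=1-\alpha$. We show that the symmetric difference $A_n\triangle B$ has vanishing probability.

Put $u_i=\Phi(V_i)$, $\widehat u_i=\Phi(s_i)$ and $t=\Phi(q)$. This change of scale preserves the order of the scores. Moreover $\Phi(|\Phi^{-1}(a)|)=\max\{a,1-a\}$ for $a\in[0,1]$, so $|\widehat u_i-u_i|\le\delta_n$ for all $i\in\I\cup\{\new\}$.

\paragraph{Two counts.}
Fix $\epsilon\in(0,1-t)$, and let $v_\pm=\Phi^{-1}(t\pm\epsilon)$ and
\[
N_\pm=\#\{i\in\I:u_i\le t\pm\epsilon\}=\sum_{i=1}^n\mathbf 1\{i\in\I,\ V_i\le v_\pm\}.
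\]
The mean of $N_\pm$ is $\ell\,m_n(v_\pm)$. The summands are non-positively correlated, because $V_1,\dots,V_n,\I$ are independent and $\Pr(i,j\in\I)\le(\ell/n)^2$ for $i\ne j$. Hence $\operatorname{Var}(N_\pm)\le\mathbb E N_\pm\le\ell$, and Chebyshev's inequality gives $N_\pm/\ell=m_n(v_\pm)+o_p(1)$.\footnote{The same holds for a non-random split, if $m_n$ in C3 is the average of the $G_i$ over $\I$. Then $N_\pm$ is a sum of $\ell$ independent indicators, and the rest of the proof is unchanged.} As $k/\ell\to1-\alpha$, it follows from~\eqref{eq:cross} and C1 that the event
\[
E_n=\{\delta_n\le\epsilon,\ N_-<k\le N_+\}
\]
has probability tending to one.

\paragraph{One comparison.}
On $E_n$,
\begin{equation}\label{eq:compare}
\begin{aligned}
u_\new<t-3\epsilon&\quad\Longrightarrow\quad R\le N_-<k,\\
u_\new>t+3\epsilon&\quad\Longrightarrow\quad R\ge N_+\ge k.
\end{aligned}
\end{equation}
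Indeed, in the first case every $i$ counted by $R$ has $u_i<u_\new+2\epsilon<t-\epsilon$. In the second case every $i$ counted by $N_+$ has $\widehat u_i\le t+2\epsilon<\widehat u_\new$. Since $A_n=\{R<k\}$ and $B=\{u_\new\le t\}$, we obtain
\begin{equation}\label{eq:bound}
\Pr(A_n\triangle B)\le\Pr(E_n^c)+\Pr(|u_\new-t|\le3\epsilon).
\end{equation}
Let $n\to\infty$ and then $\epsilon\downarrow0$. The right side tends to $\Pr(V_\new=q)=0$, and therefore
\[
\mathbb E\bigl|\Pr(A_n\mid\bX_\new)-(1-\alpha)\bigr|
=\mathbb E\bigl|\mathbb E(\mathbf 1_{A_n}-\mathbf 1_B\mid\bX_\new)\bigr|
\le\Pr(A_n\triangle B)\longrightarrow0.
\]
This proves (ii). The last display also holds when $\bZ_1,\dots,\bZ_n$ and $\I$ are added to the conditioning, since by independence $B$ still has conditional probability $1-\alpha$. The convex hull contains $\CP(\bX_\new)$, which gives the final assertion. \qed

\begin{thebibliography}{99}

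\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates.
Theoretical foundations of conformal prediction.
arXiv:2411.11824, 2024.

\bibitem[Chernozhukov et~al.(2021)]{chernozhukov2021}
V.~Chernozhukov, K.~W\"uthrich, and Y.~Zhu.
Distributional conformal prediction.
\emph{Proceedings of the National Academy of Sciences}, 118(48):e2107794118, 2021.

\bibitem[Dunn and Smyth(1996)]{dunn1996}
P.~K. Dunn and G.~K. Smyth.
Randomized quantile residuals.
\emph{Journal of Computational and Graphical Statistics}, 5(3):236--244, 1996.

\bibitem[Ferrari and Cribari-Neto(2004)]{ferrari2004}
S.~Ferrari and F.~Cribari-Neto.
Beta regression for modelling rates and proportions.
\emph{Journal of Applied Statistics}, 31(7):799--815, 2004.

\bibitem[Izbicki et~al.(2020)]{izbicki2020}
R.~Izbicki, G.~Shimizu, and R.~B. Stern.
Flexible distribution-free conditional predictive bands using density estimators.
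In \emph{International Conference on Artificial Intelligence and Statistics}, 2020. arXiv:1910.05575.

\bibitem[Laplante(2026)]{laplante2026}
F.~Laplante.
A post-processing conformal prediction approach for conditional coverage via pivotal scores.
arXiv:2605.25852, 2026.

\bibitem[Lei and Wasserman(2014)]{lei2014}
J.~Lei and L.~Wasserman.
Distribution-free prediction bands for non-parametric regression.
\emph{Journal of the Royal Statistical Society: Series B}, 76(1):71--96, 2014.

\bibitem[Lei et~al.(2018)]{lei2018}
J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani, and L.~Wasserman.
Distribution-free predictive inference for regression.
\emph{Journal of the American Statistical Association}, 113(523):1094--1111, 2018.

\bibitem[Min et~al.(2026)]{min2026}
Y.~Min, L.~Peng, and C.~Zou.
A unified theory of conditional coverage in weighted conformal prediction.
arXiv:2605.11602, 2026.

\bibitem[Serfling(1980)]{serfling1980}
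R.~J. Serfling.
\emph{Approximation Theorems of Mathematical Statistics}.
Wiley, 1980.

\bibitem[Sesia and Cand\`es(2020)]{sesia2020}
M.~Sesia and E.~J. Cand\`es.
A comparison of some conformal quantile regression methods.
\emph{Stat}, 9(1):e261, 2020.

\bibitem[Vovk et~al.(2022)]{vovk2022}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, second edition, 2022.

\bibitem[Wu et~al.(2026)]{wu2026}
Z.~Wu, F.~Leisen, and F.~J. Rubio.
Conformalized regression for continuous bounded outcomes.
\emph{Journal of Machine Learning Research}, 27, 2026. arXiv:2507.14023.

\end{thebibliography}

\end{document}
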